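\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}

\title{A Short Proof of the Regret Bounds for Combinatorial Semi-Bandits\\
with Probabilistically Triggered Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Wang and Chen (2017) on the regret of the CUCB algorithm under
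triggering probability modulated (TPM) bounded smoothness. We obtain both of its bounds from one
inequality, each by one application of Cauchy--Schwarz. The proof needs no triggering probability
groups. It also needs none of the reverse amortization, sampling thresholds and piecewise regret
allocation on which the later, simplified proofs rely. Its only outside ingredient, apart from
elementary inequalities, is Hoeffding's lemma. As a by-product, the leading constants fall from
$576$ to $24$ and from $12$ to $\sqrt{24}$, and the terms containing the maximum gap disappear.
\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit with probabilistically triggered arms (CMAB-T), a player
repeatedly chooses an action, the action triggers a random subset of $m$ arms, and the player
sees the outcomes of those arms only. Influence maximization and cascading bandits are the
standard examples. The first general regret bounds \cite{CWYW16} grew with the inverse of the
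smallest positive triggering probability. Wang and Chen \cite{WC17} introduced the TPM condition
and removed this factor. Their main theorem gives the CUCB algorithm a distribution-dependent
regret bound of order $\log T$ and a distribution-independent bound of order $\sqrt{T\log T}$.

Their proof has two layers. The first deals with random triggering: it sorts the actions into
dyadic groups for each arm and keeps a counter for each group. The second obtains the right
dependence on the gaps: by \emph{reverse amortization}, it redistributes the regret of each round
so that an arm is no longer charged once its counter passes a threshold. Liu et al.\ \cite{Liu23}
replaced the first layer by an identity of conditional expectations and kept the second. Theirs is
the simplest earlier proof that we know.

In this paper we remove the second layer as well. We run the usual $\sqrt{T}$ argument on the
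suboptimal rounds only, and observe that the numbers of observations in the resulting bound are
controlled by the regret itself. The distribution-dependent bound then follows in two displayed
lines. The complete proof is in Appendix~\ref{app:proof} and uses no result of \cite{WC17} or of
its successors.

\paragraph{Related Work.}
For linear rewards without triggering, bounds of the same order are due to Kveton et al.\
\cite{KWAS15}, who use an infinite sequence of events. The identity \eqref{eq:tpe} that handles
triggering is the \emph{triggering probability equivalence} of \cite{Liu23}. Measuring an action
by the expected number of arms it triggers comes from \cite{Liu24}. Sampling thresholds are still
used in recent analyses of CUCB, for example in \cite{ZZCK25}.

Bounding the regret in terms of itself is the \emph{self-bounding} technique, developed for
algorithms that must work in both stochastic and adversarial environments
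\cite{GSE14,WL18,ZS21}. Zimmert et al.\ \cite{ZLW19} and Ito \cite{Ito21} apply it to
regularization-based semi-bandit algorithms, using lower bounds on the regret of the same kind as
our \eqref{eq:budget}. Jin et al.\ \cite{JHL21} apply it to estimation errors in episodic Markov
decision processes. Gutowski et al.\ \cite{GCLL26} sum the confidence radii of an optimistic slate
algorithm over its deviating rounds only, after bounding the number of those rounds by a separate
counting argument. We claim none of these tools. Our contribution is the observation that
self-bounding can take the place of the whole threshold analysis of CUCB, with the individual gaps
of the arms retained and with better constants.

\section{General Framework}

We use the model of \cite{WC17}. There are $m$ arms, a possibly infinite action space $\calS$, and
an unknown distribution $D$ on $[0,1]^m$ with mean vector $\vmu$. In round $t$ the player chooses
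$S_t\in\calS$. The environment then uses fresh randomness to draw $X^{(t)}\sim D$ and a triggered
set $\tau_t\subseteq[m]$ from a distribution $D^{\rm trig}(S_t,X^{(t)})$. The player observes
$X_i^{(t)}$ for $i\in\tau_t$ and receives a nonnegative reward. The expected reward of action $S$
depends on $D$ only through $\vmu$, and is written $r_S(\vmu)$.

Fix $D$, and let $p_i^S$ be the probability that $S$ triggers arm $i$. The model assumes that
observations are unbiased:
\begin{equation}\label{eq:unbiased}
\E_{X\sim D,\ \tau\sim D^{\rm trig}(S,X)}[X_i\mid i\in\tau]=\mu_i
\qquad\text{whenever }p_i^S>0.
\end{equation}
No independence between arms is assumed.

Let $\opt_{\vnu}=\sup_{S}r_S(\vnu)$, and assume $\opt_{\vmu}<\infty$. For $\alpha,\beta\in(0,1]$,
an \emph{$(\alpha,\beta)$-approximation oracle} maps a vector $\vnu$ to an action $S$. A call
\emph{succeeds} if $r_S(\vnu)\ge\alpha\,\opt_{\vnu}$, and every call succeeds with probability at
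least $\beta$.

\begin{definition}[Approximation Regret]
The regret after $T$ rounds is
\[
Reg_{\vmu,\alpha,\beta}(T)=T\alpha\beta\,\opt_{\vmu}-\E\sum_{t=1}^T r_{S_t}(\vmu).
\]
\end{definition}

\section{Triggering Probability Modulated Condition}\label{sec:cond}

We need the two conditions of \cite{WC17} only when one of the two vectors being compared is the
true mean $\vmu$. Inequalities between vectors are coordinatewise.

\begin{condition}[Monotonicity]\label{cond:mono}
For every action $S$ and mean vector $\vnu$, we have $r_S(\vnu)\le r_S(\vmu)$ if $\vnu\le\vmu$,
and $r_S(\vnu)\ge r_S(\vmu)$ if $\vnu\ge\vmu$.
\end{condition}

\begin{condition}[1-Norm TPM Bounded Smoothness]\label{cond:tpm}
There is a constant $B>0$ such that, for every action $S$ and mean vector $\vnu$,
\[
|r_S(\vnu)-r_S(\vmu)|\le B\sum_{i\in[m]}p_i^S\,|\nu_i-\mu_i|.
\]
\end{condition}

Mean vectors range over $[0,1]^m$, as in \cite{Liu23}. Wang and Chen phrase the conditions for the
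means of a class of distributions, and tacitly count the algorithm's confidence vectors among these
means. Appendix~\ref{app:variants} shows that our proof also gives their bounds when the
conditions are granted only at the vectors where they use them.

\section{CUCB Algorithm and Regret Bound}

\paragraph{The algorithm \cite{CWYW16,WC17}.}
Let $T_{i,t-1}$ be the number of observations of arm $i$ before round $t$, and let
$\hat\mu_{i,t-1}$ be their average. In round $t$, CUCB computes
\[
\rho_{i,t}=\sqrt{\frac{3\ln t}{2T_{i,t-1}}},\qquad
\bar\mu_{i,t}=\min\{\hat\mu_{i,t-1}+\rho_{i,t},\,1\},
\]
with $\hat\mu_{i,t-1}=1$ and $\rho_{i,t}=+\infty$ when $T_{i,t-1}=0$. It plays the action $S_t$
that the oracle returns on input $\bar\vmu_t=(\bar\mu_{1,t},\dots,\bar\mu_{m,t})$.

\begin{definition}[Gap]
Let $\Delta_S=\max\{0,\alpha\,\opt_{\vmu}-r_S(\vmu)\}$. Let $\Delta^i_{\min}$ and
$\Delta^i_{\max}$ be the infimum and supremum of $\{\Delta_S: p_i^S>0,\ \Delta_S>0\}$, taken to be
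$+\infty$ and $0$ if this set is empty. Put $\Delta_{\min}=\min_i\Delta^i_{\min}$ and
$\Delta_{\max}=\max_i\Delta^i_{\max}$.
\end{definition}

Let $K=\max_S|\{i:p_i^S>0\}|$ and $\bar K=\sup_S\sum_i p_i^S$. Clearly $\bar K\le K$.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{cond:mono} and~\ref{cond:tpm}, CUCB satisfies the following for every
$T\ge1$.

\noindent (1) If $\Delta_{\min}>0$, then
\begin{equation}\label{eq:dep}
Reg_{\vmu,\alpha,\beta}(T)\le\sum_{i\in[m]}\frac{24B^2\bar K\ln T}{\Delta^i_{\min}}+4Bm.
\end{equation}
(2) Whatever the gaps are,
\begin{equation}\label{eq:ind}
Reg_{\vmu,\alpha,\beta}(T)\le B\sqrt{24\,m\bar KT\ln T}+2Bm.
\end{equation}
\end{theorem}

With $\lceil x\rceil_0=\max\{\lceil x\rceil,0\}$, the two bounds in \cite[Theorem~1]{WC17} are
\begin{gather}
\sum_{i\in[m]}\frac{576B^2K\ln T}{\Delta^i_{\min}}
+\sum_{i\in[m]}\left(\left\lceil\log_2\frac{2BK}{\Delta^i_{\min}}\right\rceil_0+2\right)
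\frac{\pi^2}{6}\Delta_{\max}+4Bm,\label{eq:olddep}\\
12B\sqrt{mKT\ln T}
+\left(\left\lceil\log_2\frac{T}{18\ln T}\right\rceil_0+2\right)\frac{\pi^2}{6}\,m\Delta_{\max}
+2Bm.\label{eq:oldind}
\end{gather}
Term by term, these are at least \eqref{eq:dep} and \eqref{eq:ind}. So Theorem~\ref{thm:main}
contains their theorem, for the same algorithm and the same oracle.

\subsection{Ideas in the Regret Analysis}

Call a round \emph{costly} if the oracle succeeds and yet the chosen action has a positive gap.
Let $G$ be the expected total gap of the costly rounds, which bounds the regret. Let $N_i$ be the
expected number of costly rounds in which arm $i$ is observed. By optimism and the TPM condition,
we pay for an arm's confidence radius only as often as we observe that arm. Adding up the radii
gives
\[
G\le 2Bm+B\sqrt{24\ln T}\,\sum_i\sqrt{N_i}.
\]
A round reveals at most $\bar K$ arms on average, and a costly round that can reveal arm $i$ has
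gap at least $\Delta^i_{\min}$. Hence
\[
\sum_i N_i\le\bar KT\qquad\text{and}\qquad\sum_i\Delta^i_{\min}N_i\le\bar KG.
\]
Cauchy--Schwarz with the first constraint gives \eqref{eq:ind}. With the second, it bounds $G$ in
terms of $\sqrt G$, which gives \eqref{eq:dep}. At no point do we ask how many samples of an arm
are enough.

\subsection{Applications to Influence Maximization and Cascading Bandits}

Both applications are monotone. By \cite[Lemmas~1 and~2]{WC17}, Condition~\ref{cond:tpm} holds
with $B=1$ for conjunctive and disjunctive cascading bandits, and with $B$ equal to the largest
number of nodes reachable from one node for influence maximization. Theorem~\ref{thm:main}
therefore applies to both. These two lemmas play no part in its proof.

\subsection{Discussions and Comparisons}

\paragraph{Comparison with \cite{WC17}.}
The original proof uses the groups and their counters, a cutoff on the group index, a Chernoff
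bound that relates counters to observations, and reverse amortization with a threshold for every
arm and group. It then makes a separate argument for the constant $12$ in \eqref{eq:oldind}. None
of these steps is needed here. (Evaluating the last integral in \cite[Appendix~B.3.1]{WC17} gives
$12\sqrt2$ rather than $12$. By \eqref{eq:ind}, the stated bound is nevertheless true.)

\paragraph{Comparison with \cite{Liu23}.}
The identity \eqref{eq:tpe} reduces the theorem to the analysis without triggering in
\cite[Appendix~B.2]{WC17}, whose leading constants are $48$ and $14$. That analysis introduces
parameters $M_i$ and splits the rounds by comparing their gaps with these parameters. It doubles
the bound for one round in order to subtract $M_i/K$ from the share of each arm. It then defines
thresholds $\ell_T(M_i)$ and a three-piece allocation function $\kappa_T$, checks the allocation
case by case, sums it up to the thresholds, and chooses the $M_i$ differently for the two bounds.

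Our proof shares with this route only the steps that the usual proof of the $\sqrt{T\log T}$ bound
already contains: concentration, optimism, the identity \eqref{eq:tpe}, and
$\sum_{n\le L}n^{-1/2}\le2\sqrt L$. Everything listed in the previous paragraph is replaced by
\eqref{eq:budget} and \eqref{eq:solve}. In hindsight, reverse amortization is a self-bounding step
made inside each round. Making that step once, after summing over the rounds, is what removes the
thresholds.

\section{Conclusion and Future Work}

Under the TPM condition, the logarithmic regret bound of CUCB is a corollary of the usual
square-root argument, provided that this argument counts only the costly rounds. It would be
interesting to know whether variance-adaptive algorithms such as those in \cite{Liu23} admit an
equally short analysis with no extra logarithmic factor.

\begin{thebibliography}{99}\small

\bibitem{CWYW16}
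W.~Chen, Y.~Wang, Y.~Yuan, and Q.~Wang.
Combinatorial multi-armed bandit and its extension to probabilistically triggered arms.
\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1407.8339.

\bibitem{GSE14}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem{GCLL26}
N.~Gutowski, F.~Chhel, A.~Letard, and S.~Lamprier.
Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection.
arXiv:2607.26273, 2026.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Ito21}
S.~Ito.
Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits.
In \emph{NeurIPS}, 2021.

\bibitem{JHL21}
T.~Jin, L.~Huang, and H.~Luo.
The best of both worlds: Stochastic and adversarial episodic MDPs with unknown transition.
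In \emph{NeurIPS}, 2021.

\bibitem{KWAS15}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari.
Tight regret bounds for stochastic combinatorial semi-bandits.
In \emph{AISTATS}, 2015. arXiv:1410.0949.

\bibitem{Liu23}
X.~Liu, J.~Zuo, S.~Wang, J.~C.~S. Lui, M.~Hajiesmaili, A.~Wierman, and W.~Chen.
Contextual combinatorial bandits with probabilistically triggered arms.
In \emph{ICML}, 2023. arXiv:2303.17110.

\bibitem{Liu24}
X.~Liu, S.~Wang, J.~Zuo, H.~Zhong, X.~Wang, Z.~Wang, S.~Li, M.~Hajiesmaili, J.~C.~S. Lui, and
W.~Chen.
Combinatorial multivariant multi-armed bandits with applications to episodic reinforcement
learning and beyond. In \emph{ICML}, 2024. arXiv:2406.01386.

\bibitem{WC17}
Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and
its applications. In \emph{NIPS}, 2017. Numbering follows the full version, arXiv:1703.01610.

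\bibitem{WL18}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\bibitem{ZZCK25}
K.~Zhou, T.~Zhang, W.~Chen, and F.~Kong.
Hybrid combinatorial multi-armed bandits with probabilistically triggered arms.
arXiv:2512.21925, 2025.

\bibitem{ZLW19}
J.~Zimmert, H.~Luo, and C.-Y. Wei.
Beating stochastic and adversarial semi-bandits optimally and simultaneously.
In \emph{ICML}, 2019.

\bibitem{ZS21}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research}, 22, 2021.

\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Main Regret Analysis (Proof of Theorem~\ref{thm:main})}\label{app:proof}

\subsection{Basics}

\begin{fact}[Hoeffding's Lemma \cite{Hoe63}]\label{fact:hoeffding}
If $Y$ takes values in $[0,1]$, then $\E\,e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for every real
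$\lambda$.
\end{fact}

Let $\calH_t$ be the history up to and including the choice of $S_t$. Since
$\Pr\{i\in\tau_t\mid\calH_t\}=p_i^{S_t}$, every nonnegative $Y$ determined by $\calH_t$ satisfies
\begin{equation}\label{eq:tpe}
\E\bigl[Y\,p_i^{S_t}\bigr]=\E\bigl[Y\,\I\{i\in\tau_t\}\bigr].
\end{equation}
Let $\calE_{i,t}$ be the event $|\hat\mu_{i,t-1}-\mu_i|>\rho_{i,t}$. The next two lemmas are the
usual concentration and optimism steps. We prove the first from Fact~\ref{fact:hoeffding} because
\eqref{eq:unbiased} does not make the observations of an arm i.i.d.

\begin{lemma}\label{lem:conc}
For every arm $i$, $\sum_{t\ge1}\Pr\{\calE_{i,t}\}\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:unbiased} and Fact~\ref{fact:hoeffding}, the variable
$\exp\bigl(\I\{i\in\tau_s\}(\lambda(X_i^{(s)}-\mu_i)-\lambda^2/8)\bigr)$ has mean at most $1$
given $\calH_s$. Multiplying over $s<t$ gives
\[
\E\exp\Bigl(T_{i,t-1}\bigl(\lambda(\hat\mu_{i,t-1}-\mu_i)-\lambda^2/8\bigr)\Bigr)\le1.
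\]
Fix $1\le n<t$ and a sign, and put $\rho=\sqrt{3\ln t/(2n)}$ and $\lambda=\pm4\rho$. If
$T_{i,t-1}=n$ and $\pm(\hat\mu_{i,t-1}-\mu_i)>\rho$, then the exponent exceeds $2n\rho^2=3\ln t$.
By Markov's inequality this has probability at most $t^{-3}$. Summing over $n$, the sign and $t$,
\[
\sum_{t\ge1}\Pr\{\calE_{i,t}\}\le\sum_{t\ge2}\frac{2(t-1)}{t^3}
\le\sum_{t\ge2}\frac{2}{t(t+1)}=1.\qedhere
\]
\end{proof}

Put $w(0)=1$, and $w(n)=\sqrt{6\ln T/n}$ for $n\ge1$.

\begin{lemma}\label{lem:round}
If the oracle succeeds in round $t\le T$, then
\[
\Delta_{S_t}\le B\sum_{i\in[m]}\Bigl(p_i^{S_t}\,w(T_{i,t-1})+\I\{\calE_{i,t}\}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\vu,\vv\ge0$ be the positive and negative parts of $\bar\vmu_t-\vmu$. The vectors
$\vmu-\vv\le\bar\vmu_t\le\vmu+\vu$ lie in $[0,1]^m$. Here we use monotonicity in the form stated
in \cite{WC17}, for every ordered pair of mean vectors (see the note below). Together with
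Condition~\ref{cond:tpm}, it gives, for every $S$,
\[
r_S(\vmu)-B\sum_i v_i\le r_S(\vmu-\vv)\le r_S(\bar\vmu_t)\le r_S(\vmu+\vu)
\le r_S(\vmu)+B\sum_i p_i^S u_i.
\]
Take the supremum over $S$ in the left half, and $S=S_t$ in the right half. As the oracle succeeds
and $\alpha\le1$,
\[
\alpha\,\opt_{\vmu}-B\sum_i v_i\le\alpha\,\opt_{\bar\vmu_t}\le r_{S_t}(\bar\vmu_t)
\le r_{S_t}(\vmu)+B\sum_i p_i^{S_t}u_i.
\]
Thus $\Delta_{S_t}\le B\sum_i(p_i^{S_t}u_i+v_i)$. The $i$-th summand is always at most
$|\bar\mu_{i,t}-\mu_i|\le1$. Outside $\calE_{i,t}$ we have $v_i=0$ and
$u_i\le\min\{1,2\rho_{i,t}\}\le w(T_{i,t-1})$.
\end{proof}

\noindent\emph{Note on Condition~\ref{cond:mono}.}
In Theorem~\ref{thm:main}, Condition~\ref{cond:mono} is a property of the problem instance, exactly
as in \cite[Condition~1]{WC17}: it is assumed whichever mean vector is the true one. In other
words, $r_S(\vnu)\le r_S(\vnu')$ whenever $\vnu\le\vnu'$. Comparisons with the single true mean
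$\vmu$ suffice for the bounds \eqref{eq:olddep} and \eqref{eq:oldind}, as
Appendix~\ref{app:variants} shows.

\subsection{The Two Regret Bounds}

Let $I_t$ be the indicator that round $t$ is costly, that is, that the oracle succeeds and
$\Delta_{S_t}>0$. It is determined by $\calH_t$. With all sums over $t$ running from $1$ to $T$,
define
\[
G=\E\sum_t I_t\Delta_{S_t},\qquad
L_i=\sum_t I_t\,\I\{i\in\tau_t\},\qquad
N_i=\E L_i=\E\sum_t I_t\,p_i^{S_t},
\]
where the last equality is \eqref{eq:tpe}. Note that $G\le T\opt_{\vmu}<\infty$.

\begin{lemma}\label{lem:main}
$G\le2Bm+B\sqrt{24\ln T}\,\sum_i\sqrt{N_i}$.
\end{lemma}

\begin{proof}
In the $L_i$ costly rounds that trigger arm $i$, the counter $T_{i,t-1}$ takes distinct values.
Therefore
\[
\sum_t I_t\,\I\{i\in\tau_t\}\,w(T_{i,t-1})\le1+\sum_{n=1}^{L_i}\sqrt{\frac{6\ln T}{n}}
\le1+\sqrt{24L_i\ln T}.
\]
By \eqref{eq:tpe} and $\E\sqrt{L_i}\le\sqrt{N_i}$, we get
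$\E\sum_t I_t\,p_i^{S_t}w(T_{i,t-1})\le1+\sqrt{24N_i\ln T}$. Now sum Lemma~\ref{lem:round} over
the costly rounds and take expectations. By Lemma~\ref{lem:conc}, the terms $\I\{\calE_{i,t}\}$
add at most $Bm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O_t$ be the indicator that the oracle succeeds in round $t$. Since $\E O_t\ge\beta$ and
rewards are nonnegative,
\[
Reg_{\vmu,\alpha,\beta}(T)\le\E\sum_t O_t\bigl(\alpha\,\opt_{\vmu}-r_{S_t}(\vmu)\bigr)\le G.
\]

(1) In a costly round, $\Delta^i_{\min}\le\Delta_{S_t}$ whenever $p_i^{S_t}>0$. In particular,
arms with $\Delta^i_{\min}=+\infty$ have $N_i=0$, and we omit them from the sums below. Then
\begin{equation}\label{eq:budget}
\sum_i\Delta^i_{\min}N_i=\E\sum_t I_t\sum_i p_i^{S_t}\Delta^i_{\min}
\le\E\sum_t I_t\,\bar K\Delta_{S_t}=\bar KG.
\end{equation}
Let $A=24B^2\bar K\ln T\sum_i1/\Delta^i_{\min}$. By Lemma~\ref{lem:main}, Cauchy--Schwarz and
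\eqref{eq:budget},
\begin{equation}\label{eq:solve}
G-2Bm\le B\sqrt{24\ln T\cdot\sum_i\frac1{\Delta^i_{\min}}\cdot\sum_i\Delta^i_{\min}N_i}
\le\sqrt{AG}\le\frac{A+G}{2}.
\end{equation}
Hence $G\le A+4Bm$, which proves \eqref{eq:dep}.

(2) We have $\sum_iN_i\le\bar KT$, so $\sum_i\sqrt{N_i}\le\sqrt{m\bar KT}$ by Cauchy--Schwarz.
Lemma~\ref{lem:main} now gives \eqref{eq:ind}.
\end{proof}

\subsection{Variants of the Conditions}\label{app:variants}

\paragraph{Refining parameter $B$.}
Suppose, as in \cite[Appendix~B.4]{WC17}, that the right side of Condition~\ref{cond:tpm} is
$\sum_iB_ip_i^S|\nu_i-\mu_i|$. Carrying $B_i$ inside the sums turns Lemma~\ref{lem:main} into
$G\le\sum_iB_i(2+\sqrt{24N_i\ln T})$. The same two uses of Cauchy--Schwarz bound the regret by
\[
\sum_i\frac{24B_i^2\bar K\ln T}{\Delta^i_{\min}}+4\sum_iB_i
\qquad\text{and}\qquad
\sqrt{24\bar KT\ln T\sum_iB_i^2}+2\sum_iB_i.
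\]

\paragraph{Conditions at the confidence vectors only.}
The proof in \cite{WC17} applies the two conditions only to the pair $(\vmu,\bar\vmu_t)$, in
rounds where no $\calE_{i,t}$ occurs. In the other rounds it uses $\Delta_{S_t}\le\Delta_{\max}$,
which holds for every action that can trigger some arm. Our proof runs on these same premises. If
no $\calE_{i,t}$ occurs, then $\vv=0$ and $\vmu+\vu=\bar\vmu_t$, so the proof of
Lemma~\ref{lem:round} involves only that pair. Hence the lemma holds with
$\Delta_{\max}\I\{\calE_{i,t}\}$ in place of $B\,\I\{\calE_{i,t}\}$. The additive terms of
\eqref{eq:dep} and \eqref{eq:ind} become $2(B+\Delta_{\max})m$ and $(B+\Delta_{\max})m$. Since
$2<\pi^2/3$, the resulting bounds are again at most \eqref{eq:olddep} and \eqref{eq:oldind}.

\end{document}
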